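# Robust covariance estimation with heavy-tailed time-stamp errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators of integrated covariance guard against heavy-tailed errors in recorded prices, but they trust the recorded times. We let both be wrong: each report is the efficient price at a randomly displaced time, plus noise. Delays and noise are i.i.d. and independent of each other and of the price. Their laws are unknown and need have no moments. The price is a continuous Itô process with bounded coefficients and mean-square ½-Hölder volatility; leverage is allowed. Suppose that a fixed positive fraction of the delays are at most $n^{-1/3}$, and that their law meets a shape condition satisfied by every law unimodal at zero. We construct explicit variance and covariance estimators with rate $n^{-1/6}$, however late the other reports are, and prove that this rate is minimax. If the delays, counted in ticks, also have tails of order at most $x^{-\alpha}$, the minimax rate is $n^{-1/4}$ for $\alpha\ge1/2$, $n^{-\alpha/(1+2\alpha)}$ for $1/4\le\alpha\le1/2$, and $n^{-1/6}$ for $\alpha\le1/4$. For $\alpha<1/4$, no quadratic function of the prices attains this rate in mean square.

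**Keywords:** Heavy tails; reporting delays; microstructure noise; pre-averaging; minimax rate

## 1. Introduction

Integrated variances and covariances are basic inputs to risk measurement and portfolio choice, and tick data allow them to be estimated day by day. With $n$ prices observed under microstructure noise, the two-scale estimator of Zhang, Mykland, and Aït-Sahalia (2005) has error of order $n^{-1/6}$. The multi-scale estimator (Zhang 2006) and pre-averaging (Jacod et al. 2009) reach $n^{-1/4}$, which is optimal under Gaussian noise (Gloter and Jacod 2001).

Different assets trade at different times. This can be handled by previous ticks (Zhang 2011), refresh times (Barndorff-Nielsen et al. 2011) or local spectral statistics (Bibinger et al. 2014). These methods use the time at which each price was formed.

Tick data also contain gross errors, and the noise may even have infinite variance (Donker van Heel and Shephard 2026). Mykland and Zhang (2016) replace local averages by M-estimators. Fan and Kim (2018) obtain exponential concentration under four moments, and Shin, Kim, and Fan (2021) treat between two and four moments. Our starting point is Wang and Bai (2022), who combine Huber versions of the two-scale and multi-scale estimators with a general previous tick scheme. In their setting the error in a price may be heavy-tailed, while the errors in time must vanish uniformly.

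However, delayed reporting is itself a recognised source of outliers (Christensen, Oomen, and Podolskij 2010). A late report is a real price from the wrong moment. It pulls the recorded path towards its own past and so imitates lower volatility. We ask how accurately integrated covariance can be estimated when the errors in time are heavy-tailed too.

We determine the minimax rate, with no logarithmic gap, under Assumption 3.1. That assumption asks for a continuous price with regular volatility, a positive fraction of reports within $n^{-1/3}$ of their true time, and a shape condition on the delay law. If the probability of a delay longer than $x$ ticks is $O(x^{-\alpha})$, the answer is as follows.

| Tail exponent of the delays | Minimax rate |
|---|---|
| $\alpha\ge 1/2$ | $n^{-1/4}$ |
| $1/4\le\alpha\le 1/2$ | $n^{-\alpha/(1+2\alpha)}$ |
| $0\le\alpha\le 1/4$ | $n^{-1/6}$ |

The last line is the main result. It includes $\alpha=0$, where there is no tail condition and 99% of the reports may be late by a fixed fraction of the day. Estimators quadratic in the prices are not even uniformly consistent in mean square over that class. Yet the two-scale rate $n^{-1/6}$ remains attainable, and it is now optimal. The estimator rests on an identity between second-, third- and fourth-order statistics from which both unknown error laws cancel.

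Several earlier ideas are related. Timing errors attenuate a spectrum (Akaike 1960), and stale prices distort return moments (Lo and MacKinlay 1990). Hoffmann, Rosenbaum, and Yoshida (2013) estimate a constant lag between assets. The estimator of Mykland, Zhang, and Chen (2019) is designed to be insensitive to sampling times within a pre-averaging block. Third-order spectra have been used for blind deconvolution (Lii and Rosenblatt 1982) and for detecting sampling jitter (Sharfer and Messer 1993). Second conditional moments identify parametric regressions with Berkson errors (Wang 2004). We also borrow thresholding of quadratic functionals, as in Cai and Low (2005). To our knowledge, the rates above and the calibration identity are new.

Section 2 describes the model. Sections 3 and 4 construct the variance and covariance estimators. Section 5 improves the rate for lighter tails and gives the lower bounds. Proofs are in the appendices.

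## 2. Model setup

The increments of two efficient log prices satisfy

$$
\mathrm d(\tilde X,\tilde Y)^\top(t)=\mu_t\,\mathrm dt+\sigma_t\,\mathrm dW_t,\qquad t\in\mathbb R. \tag{1}
$$

Here $W$ is a bivariate Brownian motion for a filtration $(\mathcal F_t)$, and $\mu,\sigma$ are progressively measurable. Put $\Sigma_t=\sigma_t\sigma_t^\top$. The target is

$$
\Gamma=\int_0^1\Sigma_t\,\mathrm dt=\begin{pmatrix}\Gamma_{xx}&\Gamma_{xy}\\ \Gamma_{xy}&\Gamma_{yy}\end{pmatrix}.
$$

Each asset has its own deterministic, increasing time stamps, starting at 0 and ending at 1. We observe the stamps and the prices

$$
X_j=\tilde X(t_j^x-D_j^x)+\varepsilon_j^x,\qquad Y_j=\tilde Y(t_j^y-D_j^y)+\varepsilon_j^y. \tag{2}
$$

We call the unobserved $D_j$ delays, although they may have either sign. They may reorder the reports.

Let $\mathcal X$ be the σ-field generated by the filtration and the efficient prices. The four sequences $D^x,D^y,\varepsilon^x,\varepsilon^y$ are each i.i.d., and they are independent of one another and of $\mathcal X$. Their laws are unknown, may differ between assets and may depend on $n$. We drop the superscript when discussing one asset, and write $\phi(u)=\mathbb Ee^{\mathrm iu\varepsilon}$.

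## 3. Delay-robust realized volatility

### 3.1. Review of pre-averaging

Choose a window length $h$ and set

$$
N=1/h,\qquad \eta=\sqrt h,\qquad B_s=\tilde X(hs)/\eta .
$$

From now on, the time argument of a local statistic is measured in units of $h$. The pre-averaged return with weight function $f$ is $\eta^{-1}\sum_jf(t_j/h-t)(X_{j+1}-X_j)$. Without delays, its signal part is close to $\int f(s-t)\,\mathrm dB_s$, whose average square estimates $\Gamma_{xx}\int f^2$.

Delays replace $f(s)$ by the unknown function $\mathbb Ef(s+D/h)$. Suppose that a fraction $p$ of them are spread over a range much longer than $h$, and the others are zero. The effective weight is then close to $(1-p)f$, so the usual estimator is centred near $(1-p)^2\Gamma_{xx}$.

The two explanations for small returns can still be separated. Multiplying the price by $1-p$ multiplies the fluctuations of its square by $(1-p)^2$. Delaying a fraction $p$ of the reports multiplies the short-term fluctuations of every function of the price by the same factor $1-p$. Our estimator measures this difference.

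### 3.2. Delay-robust estimator

Let

$$
g(s)=(9-s^2)_+^3,\qquad g_0=g,\quad g_1=g',\qquad \bar g_\nu(s)=g_\nu(s)-g_\nu(s+1).
$$

To avoid moment conditions, we pre-average a bounded function of the price:

$$
U[f,u](t)=\eta^{-1}\sum_j f(t_j/h-t)\big(e^{\mathrm iuX_{j+1}}-e^{\mathrm iuX_j}\big),\qquad u=1,2. \tag{3}
$$

For $\nu=0,1$, put $U_\nu=U[\bar g_\nu,1]$ and define the robust returns

$$
Z_\nu=|U_\nu|\;\operatorname{sign}\operatorname{Im}\big\{U_\nu^2\,\overline{U[\bar g_\nu,2]}\big\}. \tag{4}
$$

Write $\mathcal A\{H(t)\}=N^{-1}\int_{\sqrt N+5}^{N-\sqrt N-5}H(t)\,\mathrm dt$ for a time average. For lags $|a|,|b|\le\sqrt N$, compute

$$
\begin{aligned}
\hat R_\nu(a)&=\mathcal A\{Z_\nu(t)Z_\nu(t+a)\},\qquad \hat F=\mathcal A\{Z_0(t)^4\},\\
\hat T(a,b)&=\eta^{-1}\mathcal A\big\{\operatorname{Im}\big[U_1(t)\overline{U_1(t+a)}\big]\,Z_0(t+b)\big\}.
\end{aligned}\tag{5}
$$

Set these functions to zero at all other lags.

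For a scalar or vector lag $\mathbf a$, let $\langle\mathbf a\rangle=1+\max_i|a_i|$. Given a tuning constant $M$, each function $\hat f$ of the lags is soft-thresholded:

$$
\tilde f(\mathbf a)=\operatorname{sign}(\hat f(\mathbf a))\,\big(|\hat f(\mathbf a)|-M\eta\langle\mathbf a\rangle\big)_+ . \tag{6}
$$

The delay-robust realized volatility is

$$
\hat\Gamma_{xx}=\frac{3\,\hat R_0(0)^4\iint\tilde T(a,b)^2\,\mathrm da\,\mathrm db}{\hat F^{2}\int\tilde R_1(a)\tilde R_0(a)^2\,\mathrm da}, \tag{7}
$$

projected onto $[1/\Lambda,\Lambda]$, where $\Lambda\ge10$ is the constant in the following assumption. Throughout, a ratio with zero denominator is set to 1, and $\operatorname{sign}0=1$.

**Assumption 3.1:** For both assets:

- **A1.** $|\mu_t|\le\Lambda$, $\|\Sigma_t\|\le\Lambda$ and $\Gamma_{xx},\Gamma_{yy}\ge1/\Lambda$. For $s<t$, $\mathbb E[\|\sigma_t-\sigma_s\|^2\mid\mathcal F_s]\le\Lambda(t-s)$. Consecutive stamps are at most $\Lambda/n$ apart.
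- **A2.** $\mathbb P(|\varepsilon|>1/20)\le1/20$.
- **A3($h$).** $\mathbb P(|D|\le h)\ge1/\Lambda$, and the signed measure $\gamma=\operatorname{Law}(D/h)-\operatorname{Law}(D/h+1)$ satisfies

$$
\int|v|\,|\gamma|(\mathrm dv)\le\Lambda. \tag{8}
$$

**Remark 3.1:** A1 allows leverage and jumps in volatility. A2 only fixes the unit of price, since every noise law satisfies it after rescaling.

Condition (8) restricts the shape of the delay law but not the size of its tails. It is preserved under mixtures. Three cases illustrate it.

- For any law on $[-h,h]$, the integral in (8) is at most 4.
- For any law unimodal at zero, it is at most 4 for every $h$. By Khinchin's theorem it suffices to take $D/h$ uniform between 0 and $z$. If $|z|\ge1$, then $|\gamma|$ has mass $1/|z|$ on each of $[0,1]$ and $[z,z+1]$. If $|z|<1$, the first case applies.
- For an absolutely continuous density $f$, it is at most $4+2\int|uf'(u)|\,\mathrm du$, as one sees by splitting at $|v|=2$. This bound does not depend on scale.

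**Theorem 3.1:** *There is an absolute constant $\kappa$ with the following property. Let $M$ be sufficiently large in terms of $\Lambda$. There are $C,h_0>0$, depending only on $\Lambda$ and $M$, such that if $n^{-1/3}\le h\le h_0$ and* (1), (2), A1, A2 *and* A3($h$) *hold, then for all $0<\delta<1$,*

$$
\mathbb P\big\{|\hat\Gamma_{xx}-\Gamma_{xx}|>C\sqrt h\,\log^\kappa(e/\delta)\big\}\le\delta. \tag{9}
$$

*In particular, $h=n^{-1/3}$ gives $\mathbb E|\hat\Gamma_{xx}-\Gamma_{xx}|\le Cn^{-1/6}$.*

**Remark 3.2:** To see why (7) works, define

$$
k(s)=|\phi(1)|\,\mathbb E\bar g_0(s+D/h),\qquad r_\nu(a)=\int k^{(\nu)}(s)k^{(\nu)}(s-a)\,\mathrm ds,
$$

$$
\tau(a,b)=\int\big[k'(s)k(s-a)-k(s)k'(s-a)\big]k(s-b)\,\mathrm ds,
$$

and $Q=\int_0^1\Sigma_{t,xx}^2\,\mathrm dt$. We show that the statistics (5) estimate

$$
R_\nu=\Gamma_{xx}r_\nu,\qquad F=3Q\,r_0(0)^2,\qquad T=Q\tau. \tag{10}
$$

Whatever the unknown kernel $k$ is,

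$$
\iint\tau^2=3\int r_1r_0^2. \tag{11}
$$

Substituting (10) into (7) therefore gives exactly $\Gamma_{xx}$. The delay law, the noise law and the quarticity $Q$ all cancel.

## 4. Delay-robust realized covariance estimation

The two assets have different unknown kernels $k^x$ and $k^y$. Put $r^{xy}(a)=\int k^x(s)k^y(s-a)\,\mathrm ds$. Plancherel's theorem gives

$$
\int(r^{xy})^2=\int r_0^x\,r_0^y. \tag{12}
$$

This removes the kernels from the correlation $\rho=\Gamma_{xy}/(\Gamma_{xx}\Gamma_{yy})^{1/2}$. No synchronisation of individual ticks is needed.

*Step 1:* Compute $\hat\Gamma_{xx}$ and $\hat\Gamma_{yy}$ from (7).

*Step 2:* Compute $\hat R^{xy}(a)=\mathcal A\{Z_0^x(t)Z_0^y(t+a)\}$ for $|a|\le\sqrt N$, and set it to zero elsewhere. Apply (6) to obtain $\tilde R^{xy}$.

*Step 3:* Set

$$
\hat\rho=\operatorname{sign}\Big\{\int(M-|a|)_+\hat R^{xy}(a)\,\mathrm da\Big\}\,
\min\Bigg\{1,\ \bigg(\frac{\int(\tilde R^{xy})^2}{|\int\tilde R_0^x\tilde R_0^y|}\bigg)^{1/2}\Bigg\} \tag{13}
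$$

and $\hat\Gamma_{xy}=\hat\rho\,(\hat\Gamma_{xx}\hat\Gamma_{yy})^{1/2}$.

**Theorem 4.1:** *Under the conditions of Theorem 3.1, for all $0<\delta<1$,*

$$
\mathbb P\big\{|\hat\rho-\rho|+|\hat\Gamma_{xy}-\Gamma_{xy}|>C\sqrt h\,\log^\kappa(e/\delta)\big\}\le\delta. \tag{14}
$$

**Remark 4.1:** The bound holds uniformly over the correlation, including near zero. The resulting $2\times2$ matrix is positive semidefinite.

## 5. Improvement and optimality of the robust estimators

### 5.1. Delays with lighter tails

For $\alpha\ge0$, consider the following condition on both assets. It is empty when $\alpha=0$.

- **A4($\alpha$).** $\mathbb P(n|D|>x)\le\Lambda x^{-\alpha}$ for all $x>0$.

For $\alpha>1/4$, it is better to use a shorter window and accept the attenuation. Split the ticks of each asset into even and odd ones. From each half compute $U=U[g,1]$ and

$$
\Pi(t)=\int_t^{t+1}e^{\mathrm iX_{j(s)}}\,\mathrm ds,\qquad
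\check Z(t)=\frac{\operatorname{Im}\{U(t)\overline{\Pi(t)}\}}{\max\{|\Pi(t)|^2,1/4\}},
$$

where $j(s)$ is the first tick in that half with stamp at least $hs$. Define

$$
\check\Gamma_{xy}=\mathcal A\{\check Z^{x,\mathrm{even}}(t)\,\check Z^{y,\mathrm{odd}}(t)\}\Big/\int g^2, \tag{15}
$$

and define $\check\Gamma_{xx}$ and $\check\Gamma_{yy}$ in the same way. Below, $\bullet$ stands for any one of $xx$, $xy$ and $yy$.

**Theorem 5.1:** *Assume* (1), (2), A1, A2 *and* A4($\alpha$) *with $0<\alpha\le1/2$. There are $C,h_0>0$, depending only on $\Lambda$, such that for $n^{-1/2}\le h\le h_0$ and $0<\delta<1$,*

$$
\mathbb P\big\{|\check\Gamma_\bullet-\Gamma_\bullet|>C\big(\sqrt h+(nh)^{-\alpha}\big)\log^\kappa(e/\delta)\big\}\le\delta. \tag{16}
$$

### 5.2. Minimax rates

Let $\mathcal P_n(\alpha)$ be the class of models (1)–(2) satisfying A1, A2, A3($n^{-1/3}$) and A4($\alpha$). Put

$$
\theta(\alpha)=\min\Big\{\frac14,\ \max\Big\{\frac16,\ \frac{\alpha}{1+2\alpha}\Big\}\Big\}.
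$$

**Theorem 5.2:** *There are $c,C>0$, depending only on $\Lambda$, such that for every $\alpha\ge0$ and all large $n$,*

$$
c\,n^{-\theta(\alpha)}\le\inf_{\Psi}\sup_{\mathcal P_n(\alpha)}\mathbb E|\Psi-\Gamma_\bullet|\le C\,n^{-\theta(\alpha)}, \tag{17}
$$

*where the infimum is over all estimators. The lower bound already holds for equally spaced stamps, constant volatility, zero drift, Gaussian noise and delays in $[0,1]$ with a law unimodal at zero.*

With deterministic tuning, the classical two-scale, multi-scale, kernel and pre-averaging estimators are quadratic in the prices. The next result shows that no such estimator can replace (7).

**Theorem 5.3:** *Let $0\le\alpha\le1/2$, and let $\Psi$ be a polynomial of degree at most two in the observed prices, with deterministic coefficients. Over the subclass of $\mathcal P_n(\alpha)$ described in Theorem 5.2,*

$$
\sup\big\{\mathbb E(\Psi-\Gamma_\bullet)^2\big\}^{1/2}\ge c\,n^{-\alpha/(1+2\alpha)}. \tag{18}
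$$

**Remark 5.1:** The results have the following limits.

- The deviation bounds are sharp in $n$, but their tails are stretched exponential rather than sub-Gaussian.
- Price jumps are not covered.
- The cancellation in (7) uses error laws that are constant over the day and independent of the price.
- We do not determine the minimax rate without (8).
- The constants are not optimised, and finite-sample performance has not been studied.

## Appendices

We first establish four lemmas and then prove the theorems in order. Constants $c,C>0$ may change from line to line. They depend only on $\Lambda$, except in Steps 3–5 of Appendix 2, where they may also depend on $M$.

Write $\xi=O_*(b)$ if $\|\xi\|_{L^q}\le Cq^\kappa b$ for all $q\ge2$ and some absolute $\kappa$, uniformly in all time, lag and delay arguments. Such bounds can be multiplied, by Hölder's inequality, and integrated, by Minkowski's inequality. By Markov's inequality they imply $\mathbb P\{|\xi|>Cb\log^\kappa(e/\delta)\}\le\delta$.

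The Burkholder–Davis–Gundy inequality and A1 give

$$
B_s-B_{s'}=O_*\big(|s-s'|^{1/2}+\eta|s-s'|\big), \tag{A.1}
$$

also conditionally on any earlier σ-field of the filtration. We use Rosenthal's inequality for martingale differences in the form (Hitczenko 1990)

$$
\Big\|\sum_j\xi_j\Big\|_q\le Cq\Big(\Big\|\Big(\sum_j\mathbb E_{j-1}\xi_j^2\Big)^{1/2}\Big\|_q+\big\|\max_j|\xi_j|\big\|_q\Big). \tag{A.2}
$$

### Appendix 1. Auxiliary results

Let $G$ be the law of $D/h$. Define

$$
V[f,u](t)=-\eta^{-1}\int f'(s-t)e^{\mathrm iu\eta B_s}\,\mathrm ds,\qquad L[f](t)=\int f(s-t)\,\mathrm dB_s,
$$

$$
L_\nu=L[g_\nu],\qquad m_\nu(t)=|\phi(1)|\int L_\nu(t-v)\,\gamma(\mathrm dv).
$$

For $f\in\{g_0,g_1,\bar g_0,\bar g_1\}$ we have $\int f'=0$. Expanding the exponential around $B_t$ therefore gives

$$
V[f,u](t)=\mathrm iu\,e^{\mathrm iu\eta B_t}L[f](t)+O_*(\eta),\qquad L[f](t)=O_*(1). \tag{A.3}
$$

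**Lemma 1.** *Let $5\le t\le N-5$ and $n^{-1/2}\le h\le h_0$.*

*(a) For $f$ as above,*

$$
U[f,u](t)=\phi(u)\int V[f,u](t-v)\,G(\mathrm dv)+\zeta(t)+O_*((nh)^{-1/2}),
$$

*where $\zeta=U[f,u]-\mathbb E(U[f,u]\mid\mathcal X)$ is $O_*(n^{-1/2}h^{-1})$.*

*(b) If $H(t)=O_*(1)$ is an $\mathcal X$-measurable process and $|a|\le\sqrt N$, then*

$$
\eta^{-1}\mathcal A\{\zeta(t+a)H(t)\}=O_*(n^{-1/2}h^{-1}).
$$

*(c) If $h\ge n^{-1/3}$ and* A3($h$) *holds, then $Z_\nu(t)=m_\nu(t)+O_*(\eta)$.*

**Proof:** (a) Summation by parts gives

$$
U[f,u](t)=\eta^{-1}\sum_jw_j(t)e^{\mathrm iuX_j},\qquad w_j(t)=-\int_{t_{j-1}/h}^{t_j/h}f'(s-t)\,\mathrm ds .
$$

Given $\mathcal X$, the variables $e^{\mathrm iuX_j}$ are independent, with means $\phi(u)\int e^{\mathrm iu\eta B_{t_j/h-v}}G(\mathrm dv)$. Replacing $t_j/h$ by the integration variable $s$ costs $O_*((nh)^{-1/2})$, by (A.1).

Let $\xi_j$ be the conditionally centred variables, so that $|\xi_j|\le2$ and $\zeta=\eta^{-1}\sum_jw_j\xi_j$. We have $\sum_j|w_j|\le C$ and $\max_j|w_j|\le C/(nh)$. Hoeffding's inequality gives the bound on $\zeta$.

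(b) Since $N\eta^2=1$, the expression equals $\sum_j\xi_j\int w_j(t+a)H(t)\,\mathrm dt$. The $j$th coefficient is $\mathcal X$-measurable and is $O_*((t_j-t_{j-1})/h)$. Apply Hoeffding's inequality conditionally, and use $\sum_j(t_j-t_{j-1})^2\le\Lambda/n$.

(c) Now $(nh)^{-1/2}\le\eta^2$ and $n^{-1/2}h^{-1}\le\eta$. Also $V[\bar g_\nu,u](t)=V[g_\nu,u](t)-V[g_\nu,u](t-1)$. Part (a) becomes

$$
U[\bar g_\nu,u](t)=\phi(u)\int V[g_\nu,u](t-v)\,\gamma(\mathrm dv)+\zeta(t)+O_*(\eta^2),\qquad \zeta=O_*(\eta). \tag{A.4}
$$

Thus differencing has replaced the heavy-tailed law $G$ by a signed measure with a bounded first moment.

Insert (A.3) and replace $e^{\mathrm iu\eta B_{t-v}}$ by $e^{\mathrm iu\eta B_t}$. This costs $O_*(\eta\langle v\rangle)$, which is integrable by (8). Hence

$$
U[\bar g_\nu,u](t)=\mathrm iu\,\frac{\phi(u)}{|\phi(1)|}\,e^{\mathrm iu\eta B_t}m_\nu(t)+e_u,\qquad e:=|e_1|+|e_2|=O_*(\eta).
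$$

In particular, $\big||U_\nu|-|m_\nu|\big|\le e$.

A2 gives $|\phi(u)-1|\le1/5$ for $u=1,2$, so $\operatorname{Re}\{\phi(1)^2\overline{\phi(2)}\}\ge2/5$. Without the errors $e_u$, the imaginary part in (4) would be

$$
2|\phi(1)|^{-3}\operatorname{Re}\{\phi(1)^2\overline{\phi(2)}\}\,m_\nu^3 .
$$

The sign in (4) is therefore that of $m_\nu$ whenever $|m_\nu|>Ce$. In all cases $|Z_\nu-m_\nu|\le Ce$. ∎

The next lemma identifies the nonlinear information in $\hat T$. Define

$$
S(t_1,t_2)=\eta^{-1}\operatorname{Im}\big\{V[g_1,1](t_1)\overline{V[g_1,1](t_2)}\big\},
$$

$$
S^\circ(t_1,t_2)=-\frac16\iint g''(s-t_1)g''(s'-t_2)(B_s-B_{s'})^3\,\mathrm ds\,\mathrm ds'.
$$

**Lemma 2.** *Let $d\ge1$ and $|t_1-t_2|\le2d$. Then $S$ and $S^\circ$ are $O_*(\sqrt d+\eta d)$. If $d\le N$, then $S-S^\circ=O_*(\eta^2d^{3/2})$. If $B$ is a standard Brownian motion and $f_i=g(\cdot-t_i)$, then*

$$
\mathbb E\{S^\circ(t_1,t_2)L_0(t_3)\}=\int(f_1'f_2-f_1f_2')f_3. \tag{A.5}
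$$

**Proof:** Both quantities have the form $\iint f_1''(s)f_2''(s')\Phi(B_s-B_{s'})\,\mathrm ds\,\mathrm ds'$. For $S$ we have $\Phi(x)=\eta^{-3}\sin(\eta x)$, and for $S^\circ$ we have $\Phi(x)=-x^3/6$.

Put $\Delta=B_{t_1}-B_{t_2}$, $\beta=B_s-B_{t_1}$ and $\beta'=B_{s'}-B_{t_2}$. Since $\int f_i''=0$, we may replace $\Phi(B_s-B_{s'})$ by

$$
\Phi(\Delta+\beta-\beta')-\Phi(\Delta+\beta)-\Phi(\Delta-\beta')+\Phi(\Delta).
$$

Its modulus is at most $|\beta\beta'|\sup|\Phi''(x)|$, with the supremum over $|x|\le|\Delta|+|\beta|+|\beta'|$. Each choice of $\Phi$ satisfies $|\Phi''(x)|\le|x|$, and their difference has second derivative at most $\eta^2|x|^3/6$ in modulus. The bounds follow from (A.1). The same replacement shows that

$$
S^\circ(t_1,t_2)=\Delta L_1(t_1)L_1(t_2)+\frac12\iint f_1''(s)f_2''(s')(\beta^2\beta'-\beta\beta'^2)\,\mathrm ds\,\mathrm ds'. \tag{A.6}
$$

For (A.5), let $J$ be a primitive of $f_3$. The Gaussian moment formula gives

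$$
\mathbb E\{(B_s-B_{s'})^3L_0(t_3)\}=3|s-s'|\,(J(s)-J(s')).
$$

Since $\int f_i''(s')|s-s'|\,\mathrm ds'=2f_i(s)$, the left side of (A.5) equals $-\int(f_1''f_2-f_1f_2'')J$. One integration by parts completes the proof. ∎

**Lemma 3.** *Fix real shifts $s_i$ and put $d=4+\max_i|s_i|$. Let $P_t$ be one of*

$$
L_\nu(t+s_1)L_\nu(t+s_2),\qquad \prod_{i=1}^4L_0(t+s_i),\qquad S(t+s_1,t+s_2)L_0(t+s_3).
$$

*In the first product, the factors may belong to different assets. Let $\pi(\Sigma)$ be the mean of $P_t$, with $S^\circ$ in place of $S$, for a driftless Brownian price with constant covariance $\Sigma$. Then*

$$
\Big|\mathcal A\{P_t\}-\int_0^1\pi(\Sigma_t)\,\mathrm dt\Big|\le C\eta d+\xi,
$$

*where $\xi=O_*(\eta d)$ always, and $\xi=O_*(\eta d^{3/4})$ if $d\le3\sqrt N$.*

**Proof:** The polynomial $\pi$ has bounded coefficients; in the third case this follows from (A.5). If $d>N$, then $\sqrt d\le\eta d$, and Lemma 2 gives the claim directly.

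Assume $d\le N$. By Lemma 2, replacing $S$ by $S^\circ$ causes an admissible error. Replacing $\int_0^1\pi(\Sigma_t)\,\mathrm dt$ by $\mathcal A\{\pi(\Sigma_{ht})\}$ costs at most $C\eta$.

By (A.6), $P_t$ is now an integral, with bounded weights over a bounded set, of products of at most four price increments. In each product, at most one increment is *long*, with length at most $2d$. The others are *short*, with length at most 3.

Divide the range of $\mathcal A$ into at most $2N/d$ intervals $I_j$ of length $d$, the last possibly shorter. Put

$$
\Xi_j=\int_{I_j}\big(P_t-\pi(\Sigma_{ht})\big)\,\mathrm dt,\qquad b_j=\inf I_j-d .
$$

Then $\Xi_j=O_*(d^{3/2})$, and $\Xi_j$ uses only times in $[b_j,b_j+3d]$.

Condition on $\mathcal F_{hb_j}$. Form a frozen price by setting the drift to zero and the volatility to $\sigma_{hb_j}$, and let $E$ be the difference between the rescaled true and frozen prices. A1 and the boundedness of $\sigma$ give, on $[b_j,b_j+3d]$, the conditional bounds

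$$
\|E_s-E_{s'}\|_q\le C(d/N)^{1/q}|s-s'|^{1/2},\qquad q=2,4 .
$$

Let $P_t^{\rm fr}$ and $\Xi_j^{\rm fr}$ be the frozen versions of $P_t$ and $\Xi_j$. Replace one factor at a time and use Hölder's inequality. Conditionally,

$$
\|\Xi_j-\Xi_j^{\rm fr}\|_1\le Cd^{3/2}(d/N)^{1/2},\qquad \|\Xi_j-\Xi_j^{\rm fr}\|_2\le Cd^{3/2}(d/N)^{1/4}. \tag{A.7}
$$

The variable $\Xi_j^{\rm fr}$ is conditionally centred. We claim that its conditional variance is at most $Cd^2$. This is immediate for products of short increments.

For a product with one long and three short increments, expand $\mathbb EP_t^{\rm fr}P_{t'}^{\rm fr}$ over Gaussian pairings. Every covariance involving a short increment is bounded, so a pairing contributes $O(1)$ unless it joins the two long increments. If it does join them, it contributes $O(d)$. Because three is odd, it must then also join a short increment at $t$ to one at $t'$. It therefore vanishes unless $t-t'$ lies in a set of bounded Lebesgue measure. Integrating over $I_j^2$ proves the claim.

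Together with (A.7), this gives

$$
|\mathbb E(\Xi_j\mid\mathcal F_{hb_j})|\le C\eta d^2,\qquad \mathbb E(\Xi_j^2\mid\mathcal F_{hb_j})\le C\big(d^2+d^3(d/N)^{1/2}\big).
$$

The conditional means contribute at most $C\eta d$ to $N^{-1}\sum_j\Xi_j$. The centred variables are martingale differences along each residue class of $j$ modulo 3. Bounding their maximum by their $\ell^4$ norm shows that it is $O_*(d^{3/2}(N/d)^{1/4})$. By (A.2), their contribution is

$$
O_*\big(\eta\sqrt d+\eta d\,(d/N)^{1/4}\big).
$$

This is $O_*(\eta d)$. If $d\le3\sqrt N$, then $d/N\le9/d$, which gives the sharper bound. ∎

**Lemma 4.** *Under* A2 *and* A3($h$), *identity* (11) *holds. Each $f\in\{r_0,r_1,r^{xy},\tau\}$ satisfies $\sup|f|+\int\langle\mathbf a\rangle|f|\le C$. Moreover, for all sufficiently large $M$,*

$$
\int(M-|a|)_+r^{xy}(a)\,\mathrm da\ge c,\qquad \int(r^{xy})^2\ge c,\qquad r_0(0)\ge c,\qquad \int r_1r_0^2\ge c .
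$$

**Proof:** We have $k^{(\nu)}(s)=|\phi(1)|\int g_\nu(s+v)\,\gamma(\mathrm dv)$ and $|\gamma|(\mathbb R)\le2$. Hence $k$ and $k'$ are bounded, and (8) gives $\int\langle s\rangle(|k|+|k'|)\le C$. The upper bounds follow from Fubini's theorem.

Note that $\int k'(s+u)k(s)\,\mathrm ds=r_0'(u)=-\int k(s+u)k'(s)\,\mathrm ds$, and that $r_1=-r_0''$. Expand $\tau^2$ as a double integral in $(s,s')$. Integrate over $b$, over $a$, and then over $s'$ with $s-s'$ fixed. This yields

$$
\iint\tau^2=\int r_0\big(2r_0r_1+2(r_0')^2\big).
$$

Integration by parts gives $\int r_1r_0^2=2\int r_0(r_0')^2$, which proves (11).

For the lower bounds, write $k=-K'$, where

$$
K(s)=|\phi(1)|\,\mathbb E\int_0^1g(s+D/h+v)\,\mathrm dv\ge0 .
$$

We have $\int K\le C$. Since $K(s)=\int_s^\infty k=-\int_{-\infty}^sk$, we also have $K(s)\le C/\langle s\rangle$. The first part of A3 gives $K\ge c$ on $[-1/2,1/2]$. Thus the integral of a product of two or three translates of $K^x$ or $K^y$ is at least $c$ when all shifts are zero. It is at most $C/M$ when two shifts differ by at least $M$.

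Let $H(a)=\int K^x(s)K^y(s-a)\,\mathrm ds$. Then $r^{xy}=-H''$, and

$$
\int(M-|a|)_+r^{xy}(a)\,\mathrm da=2H(0)-H(M)-H(-M)\ge c
$$

for all $M\ge M_0(\Lambda)$. The Cauchy–Schwarz inequality with $M=M_0$ gives $\int(r^{xy})^2\ge c$. Taking both kernels equal and using $|r_0|\le r_0(0)$ gives $r_0(0)\ge c$.

Finally, put $\psi(a,b)=\int k'(s)k(s-a)k(s-b)\,\mathrm ds$, so that $\iint\psi^2=\int r_1r_0^2$. Integrate $\psi(a-u_1-u_2,\,b-u_1-u_2)$ over $u_1,u_2\in[0,M_0]$ and $a,b\in[0,3M_0]$. The result is a sum of sixteen terms

$$
\pm\int K(s-a_1)K(s-a_2)K(s-a_3)\,\mathrm ds,\qquad a_1\in\{0,M_0,2M_0\},\quad a_2,a_3\in\{0,3M_0\}.
$$

Exactly one term has all shifts zero. In every other term, two shifts differ by at least $M_0$. After increasing $M_0$ if necessary, the sum has modulus at least $c$. The Cauchy–Schwarz inequality then gives $\iint\psi^2\ge c$. ∎

### Appendix 2. Proof of Theorems 3.1 and 4.1

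**Proof:** Put $R^{xy}=\Gamma_{xy}r^{xy}$. Let $f$ be any of $R_0,R_1,R^{xy},T,F$, taking $\mathbf a=0$ for $F$. Steps 1 and 2 prove that

$$
|\hat f(\mathbf a)-f(\mathbf a)|\le C_1\eta\langle\mathbf a\rangle+\xi(\mathbf a),\qquad 0\le\xi(\mathbf a)=O_*(\eta\langle\mathbf a\rangle^{3/4}), \tag{A.8}
$$

with $C_1$ depending only on $\Lambda$. If a lag exceeds $\sqrt N$ in modulus, this holds because $\hat f=0$ and $f$ is bounded. So assume that no lag does.

*Step 1: removing the noise.* In $\hat R_\nu$, $\hat R^{xy}$ and $\hat F$, Lemma 1(c) lets us replace each $Z_\nu$ by $m_\nu$ at cost $O_*(\eta)$.

For $\hat T$, let $\bar V(t)=\phi(1)\int V[g_1,1](t-v)\,\gamma(\mathrm dv)$. It is $\mathcal X$-measurable and is $O_*(1)$. By (A.4),

$$
\begin{aligned}
\eta^{-1}\operatorname{Im}\big[U_1(t)\overline{U_1(t+a)}\big]
={}&|\phi(1)|^2\iint S(t-v_1,t+a-v_2)\,\gamma(\mathrm dv_1)\gamma(\mathrm dv_2)\\
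&+\eta^{-1}\operatorname{Im}\big[\zeta(t)\overline{\bar V(t+a)}+\bar V(t)\overline{\zeta(t+a)}\big]+O_*(\eta).
\end{aligned}
$$

The first term is $O_*(\langle a\rangle^{1/2})$, by Lemma 2 and (8). The second is $O_*(1)$. Replacing the factor $Z_0(t+b)$ by $m_0(t+b)$ therefore costs $O_*(\eta\langle a\rangle^{1/2})$. After this replacement, Lemma 1(b) shows that the second term contributes $O_*(\eta)$ to the time average.

*Step 2: averaging over the delays.* Each statistic has now been reduced to an integral of $\mathcal A\{P_t\}$, with $P_t$ as in Lemma 3. Its shifts are $s_i=a_i-v_i$, where each $a_i$ is a lag or zero. The integral is against $\prod_i|\phi(1)|\gamma(\mathrm dv_i)$, with each factor belonging to the appropriate asset.

Integrating $\int_0^1\pi(\Sigma_t)\,\mathrm dt$ against this measure gives exactly $f(\mathbf a)$. For $T$ this follows from (A.5), and for the other statistics from the Gaussian moment formula.

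If $\langle\mathbf v\rangle\le\langle\mathbf a\rangle$, then $d\le3\sqrt N$ and $d\le4\langle\mathbf a\rangle$. Otherwise $d\le4\langle\mathbf v\rangle$. In both cases the error in Lemma 3 is at most

$$
C\eta\big(\langle\mathbf a\rangle+\langle\mathbf v\rangle\big)+O_*\big(\eta\langle\mathbf a\rangle^{3/4}+\eta\langle\mathbf v\rangle\big).
$$

By (8), $\int\langle\mathbf v\rangle\prod_i|\gamma|(\mathrm dv_i)\le C$. This proves (A.8).

*Step 3: thresholding.* Take $M\ge\max(C_1+1,M_0)$ and $h_0$ small enough that $M\le\sqrt N$. Let $\varrho=(|\hat f-f|-M\eta\langle\mathbf a\rangle)_+$. By (A.8),

$$
\varrho\le(\xi-\eta\langle\mathbf a\rangle)_+\le\frac{\xi^{20}}{(\eta\langle\mathbf a\rangle)^{19}}=O_*(\eta\langle\mathbf a\rangle^{-4}).
$$

Soft thresholding gives

$$
|\tilde f-f|\le2M\eta\langle\mathbf a\rangle+\varrho=O_*(\eta\langle\mathbf a\rangle),\qquad |\tilde f|\le|f|+\varrho. \tag{A.9}
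$$

In a product of two or three such functions, replace one factor at a time. The difference contributes $O_*(\eta\langle\mathbf a\rangle)$. A second factor is integrable against $\langle\mathbf a\rangle$, by Lemma 4 and because $\langle\mathbf a\rangle^{-3}$ is integrable in dimensions one and two. Any third factor is $O_*(1)$. Consequently

$$
\iint(\tilde T^2-T^2),\qquad \int(\tilde R_1\tilde R_0^2-R_1R_0^2),\qquad \int(\tilde R_0^x\tilde R_0^y-R_0^xR_0^y) \tag{A.10}
$$

are all $O_*(\eta)$.

*Step 4: the variance.* The ratio (7) is a smooth function of four statistics. By (A.8) and (A.10), each differs from its target by $O_*(\eta)$. By A1, Lemma 4 and $Q\ge\Gamma_{xx}^2$, the four targets lie in a fixed compact subset of $(0,\infty)^4$. By (11), the ratio equals $\Gamma_{xx}$ at the targets.

The ratio is Lipschitz near that compact set, and the projection keeps the error bounded elsewhere. Hence $\hat\Gamma_{xx}-\Gamma_{xx}=O_*(\eta)$. This proves Theorem 3.1.

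*Step 5: the covariance.* Let $A$ and $\hat A$ be the $L^2(\mathbb R)$ norms of $R^{xy}$ and $\tilde R^{xy}$. Lemma 4 gives $A\ge c|\Gamma_{xy}|$. In (A.9), use $|\tilde R^{xy}+R^{xy}|\le2|\Gamma_{xy}||r^{xy}|+\varrho$. This yields

$$
|\hat A^2-A^2|\le A\xi_1+\xi_2,\qquad \xi_1=O_*(\eta),\quad \xi_2=O_*(\eta^2).
$$

Since $\hat A+A\ge\max(A,|\hat A-A|)$, it follows that $|\hat A-A|\le\xi_1+\sqrt{\xi_2}=O_*(\eta)$.

By (12), $|\rho|=A/(\int R_0^xR_0^y)^{1/2}$, and the denominator is bounded below. Together with (A.10), this gives $|\hat\rho|-|\rho|=O_*(\eta)$.

By (A.8), the statistic that determines the sign in (13) equals

$$
\Gamma_{xy}\int(M-|a|)_+r^{xy}(a)\,\mathrm da+\xi_3,\qquad \xi_3=O_*(\eta).
$$

By Lemma 4, its sign can be wrong only if $|\rho|\le C|\xi_3|$. Thus $\hat\rho-\rho=O_*(\eta)$. Step 4 then gives $\hat\Gamma_{xy}-\Gamma_{xy}=O_*(\eta)$. ∎

### Appendix 3. Proof of Theorem 5.1

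**Proof:** Put $\beta=(nh)^{-\alpha}$. By A4, $\mathbb E\min(1,|D|/h)\le2\Lambda\beta$.

For $|v|\le1$, the function $g'(\cdot+v)-g'$ has integral zero, bounded support and supremum norm at most $C|v|$. Together with (A.3), this gives

$$
V[g,1](t-v)-V[g,1](t)=O_*(\min(1,|v|)).
$$

The proof of Lemma 1(a) applies to each half of the ticks. Since $h\ge n^{-1/2}$, we have $(nh)^{-1/2}\le\eta$. Therefore

$$
U(t)=\mathrm i\phi(1)e^{\mathrm i\eta B_t}L_0(t)+\zeta(t)+O_*(\eta+\beta),\qquad \zeta(t)=O_*(1).
$$

Hoeffding's inequality gives $\Pi-\mathbb E(\Pi\mid\mathcal X)=O_*(\eta)$. In the conditional mean, treat $|D|\le h$ by (A.1), and use $\mathbb P(|D|>h)\le\Lambda\beta$ for the rest. This yields

$$
\Pi(t)=\phi(1)e^{\mathrm i\eta B_t}+O_*(\eta+\beta).
$$

The map $z\mapsto\bar z/\max(|z|^2,1/4)$ is bounded and Lipschitz, and equals $1/z$ for $|z|\ge1/2$. Hence

$$
\check Z(t)=L_0(t)+\zeta^\dagger(t)+O_*(\eta+\beta),\qquad \zeta^\dagger(t)=\operatorname{Im}\{\zeta(t)e^{-\mathrm i\eta B_t}/\phi(1)\}.
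$$

Insert this into (15). By Lemma 3, the product of the two $L_0$ terms gives $\Gamma_\bullet+O_*(\eta)$.

Given $\mathcal X$, the two noise processes $\zeta^\dagger$ are centred and independent. The three remaining main terms are therefore conditionally centred and are $O_*(1)$. At times more than 8 apart they involve disjoint ticks. Split their integrals into unit intervals and apply (A.2) along each residue class modulo 10. Their time average is $O_*(N^{-1/2})=O_*(\eta)$, which proves (16). ∎

### Appendix 4. Proof of Theorem 5.2

**Proof:** *Upper bound.* For $\alpha\le1/4$, use Theorems 3.1 and 4.1 with $h=n^{-1/3}$. For $1/4<\alpha\le1/2$, use Theorem 5.1 with $h=n^{-2\alpha/(1+2\alpha)}$. For $\alpha>1/2$, note that A4($\alpha$) implies A4($1/2$).

*Lower bound for $\alpha\le1/2$.* Take $t_j=j/n$, zero drift, $W_{-1}=0$ and centred Gaussian noise with standard deviation $s_0=1/50$. Choose $\sigma_0$ so that $\sigma_0\sigma_0^\top$ has diagonal entries 1 and off-diagonal entries $1/2$. For $0<p\le1/2$ and $0<w\le1$, consider three laws for the data.

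- Under $P_0$, the price is $\sigma_0W$ and there are no delays.
- Under $P_1$, the price is $\sigma_0W/(1-p)$. Each delay is zero with probability $1-p$, and otherwise uniform on $[0,w]$.
- Under $P_*$, the observations are $m(t_j)$ plus noise, where

$$
m(t)=\sigma_0\Big(W_t+\frac{p}{(1-p)w}\int_0^wW_{t-v}\,\mathrm dv\Big).
$$

Thus $m(t_j)$ is the conditional mean of the observations under $P_1$, given $W$.

By Remark 3.1, $P_0$ and $P_1$ belong to $\mathcal P_n(\alpha)$ provided that

$$
p\le(nw)^{-\alpha}. \tag{A.11}
$$

Their targets differ by at least $p$ in every entry.

Times before $-1$ do not enter the data, so set $W=0$ there for the following calculation. Then

$$
\sigma_0^{-1}m(t)=W_t+\int_{-1}^t\vartheta_s\,\mathrm ds,\qquad \vartheta_s=\frac{p\,(W_s-W_{s-w})}{(1-p)w}.
$$

For an adapted drift $\vartheta$, the relative entropy of the law of $W+\int\vartheta$ with respect to Wiener measure is at most $\frac12\mathbb E\int|\vartheta|^2$ (Lehec 2013, Proposition 1). Sampling and adding noise cannot increase relative entropy. Therefore

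$$
\mathrm{KL}(P_*\|P_0)\le Cp^2/w. \tag{A.12}
$$

To compare $P_*$ with $P_1$, condition on $W$, which makes the observations independent. For one observation under $P_1$, put

$$
\Delta=\frac{\tilde X(t_j-D)-\tilde X(t_j)}{s_0},\qquad \omega=\sup_{0\le v\le w}\frac{|\tilde X(t_j-v)-\tilde X(t_j)|}{s_0}.
$$

Let $\varphi$ be the standard normal density. After shifting and scaling, the two conditional densities are $f_1=\mathbb E_D\varphi(\cdot-\Delta)\ge\varphi/2$ and $f_*=\varphi(\cdot-\mathbb E_D\Delta)$.

Both $|\mathbb E_D\Delta^l|$ and $|\mathbb E_D\Delta|^l$ are at most $p\omega^l$ for $l\ge1$. In the Hermite expansion of $(f_1-f_*)/\varphi$, the terms of order zero and one cancel. Hence

$$
\mathrm{KL}(f_*\|f_1)\le2\int\frac{(f_1-f_*)^2}{\varphi}
=2\sum_{l\ge2}\frac{\{\mathbb E_D\Delta^l-(\mathbb E_D\Delta)^l\}^2}{l!}\le8p^2\omega^4e^{\omega^2}.
$$

For small $w$, the reflection principle gives $\mathbb E\omega^4e^{\omega^2}\le Cw^2$. Summing over the observations and using convexity of relative entropy,

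$$
\mathrm{KL}(P_*\|P_1)\le Cnp^2w^2. \tag{A.13}
$$

Choose $w=n^{-2\theta(\alpha)}$ and $p=c_0\sqrt w$. Condition (A.11) holds because $\theta(\alpha)\ge\alpha/(1+2\alpha)$. The right sides of (A.12) and (A.13) are at most $Cc_0^2$, because $\theta(\alpha)\ge1/6$.

For small $c_0$, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_0,P_1)\le1/2$. The two risks of any estimator therefore sum to at least $p/2$.

*Lower bound for $\alpha>1/2$.* This is the classical bound of Gloter and Jacod (2001), and we recall the calculation. Take no delays and $W_0=0$, and compare the prices $\sigma_0W$ and $\sigma_0W/(1-p)$. The covariance matrix of a scalar Brownian motion at the times $j/n$, $1\le j\le n$, has eigenvalues

$$
\lambda_j=\Big\{4n\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\le\frac{Cn}{j^2}.
$$

The relative entropy between the two noisy Gaussian samples is therefore at most $Cp^2\sum_j\min(1,\lambda_j^2)\le Cp^2\sqrt n$. Take $p=c_0n^{-1/4}$ and conclude as before. ∎

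### Appendix 5. Proof of Theorem 5.3

**Proof:** Use $P_0$, $P_1$ and $P_*$ from Appendix 4, now with $w=n^{-2\alpha/(1+2\alpha)}$ and $p=\sqrt w/2$. Then (A.11) holds, and (A.12) gives $\mathrm{KL}(P_*\|P_0)\le C$. Let $e$ be any number larger than the left side of (18).

Under $P_0$, $\Psi$ is a Gaussian polynomial of degree at most two with standard deviation at most $e$. Hence $\mathbb E_0\exp\{|\Psi-\mathbb E_0\Psi|/(Ce)\}\le2$. The entropy inequality $\mathbb E_*H\le\mathrm{KL}(P_*\|P_0)+\log\mathbb E_0\exp(H)$ then gives

$$
|\mathbb E_*\Psi-\mathbb E_0\Psi|\le Ce.
$$

Let $A$ be the sum of the coefficients of the squared prices in $\Psi$. Changing the noise standard deviation in $P_0$ from $s_0$ to $s_0/2$ leaves the target unchanged and changes the mean of $\Psi$ by $3s_0^2|A|/4$. Thus $|A|\le Ce$.

Under $P_1$ and $P_*$, the prices have the same first moments and the same second moments for distinct observations. The second moment of each single price differs by the expected conditional variance of its delayed efficient price given $W$. This is a bounded constant, the same for all ticks and both assets. Therefore $|\mathbb E_1\Psi-\mathbb E_*\Psi|\le C|A|\le Ce$.

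The targets under $P_0$ and $P_1$ differ by at least $p$, and each bias is at most $e$. It follows that $p\le Ce$, which proves (18). ∎
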